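# On the Invertibility of Max Pooling Feature Maps of Gabor-Like Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Gabor-like convolution followed by max pooling is known to approximate the modulus of a complex convolution. The modulus discards the phase and has no uniformly stable inverse. This paper asks whether max pooling discards the phase too, and shows that it generally does not. For every filter frequency outside finitely many lines and points, and every sufficiently small normalized bandwidth $\varepsilon$, a single max pooling feature map determines the whole complex convolution output. No assumption is made on the image, and the positions of the maxima are not needed. The inverse is uniformly Hölder continuous on bounded sets. It is Lipschitz exactly when an explicit condition on the frequency holds. Otherwise its optimal Hölder exponent is $1-\Theta(\varepsilon/\log(1/\varepsilon))$, and the loss is caused by superoscillations. We also characterize the frequencies at which stable recovery is possible: they are those at which max pooling distinguishes plane waves.

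## 1 Introduction

A feature extractor should be insensitive to small translations while retaining information about its input. For the first layer of a convolutional neural network (CNN), Leterme et al. (2022) studied the first requirement by comparing max pooling with a complex modulus. This paper studies the second requirement in their model.

### 1.1 Motivations and Main Contributions

Leterme et al. (2022) attach two operators to a complex Gabor-like filter. The first, $\mathbb R$Max, applies max pooling to the response of the real part of the filter. The second, $\mathbb C$Mod, takes the modulus of the complex response. Building on an idea of Waldspurger (2015), they show under hypotheses on the image that the two outputs are close, provided the bandwidth is small and the frequency avoids certain pathological regions. This led them to substitute $\mathbb C$Mod for $\mathbb R$Max in standard architectures (Leterme et al., 2024).

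In that analysis, the difference between the two outputs is an error caused by the discreteness of the pooling grid. We ask how much information this error carries. Can the complex response, including its phase, be recovered from the $\mathbb R$Max output alone? For narrow bands, we obtain the following answers.

1. Stable recovery is possible if and only if max pooling is injective on plane waves of the filter's frequency (Theorem 2 and Proposition 3). This holds outside finitely many lines and points (Theorem 1).
2. Recovery is then Hölder continuous with exponent $1-O(\varepsilon/\log(1/\varepsilon))$, where $\varepsilon$ is the bandwidth multiplied by the stride (Theorem 2).
3. An explicit condition on the frequency decides whether recovery is Lipschitz. When it fails, the order of the loss in the exponent is optimal (Theorem 3).

As a consequence, we obtain a lower bound on the shift sensitivity of $\mathbb R$Max that holds for every image (Corollary 1).

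### 1.2 Related Work

#### 1.2.1 Inverting Pooling Layers

The closest work on inversion is that of Bruna et al. (2014). For a finite frame split into disjoint pools, they bound the lower Lipschitz constant by a minimum over pairs of patterns of maximizers. They also prove injectivity, up to sign, for sufficiently redundant random frames. Cahill et al. (2024) study the injectivity of max filter banks, and Balan and Tsoukanis (2023) show that, for finite groups, injective banks are bi-Lipschitz. Freeman and Haider (2025) give lower Lipschitz bounds of optimal order for ReLU layers. These results concern finite-dimensional signals. In infinite dimensions, the bounds of King et al. (2026) on pooled wavelet coefficients concern the forward map.

#### 1.2.2 Phase Retrieval and Band-Limited Functions

Recovery from the moduli of frame coefficients is never uniformly stable in infinite dimensions, even up to a global phase (Cahill et al., 2016). This applies to $\mathbb C$Mod. Christ et al. (2022) constructed special function spaces on which phase retrieval is Hölder stable, and we use their form of the Hölder inequality. Freeman et al. (2022) then proved that Hölder stability of phase retrieval on a subspace always implies Lipschitz stability. Our results show that this implication fails for max pooling.

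Our proofs borrow three known ideas. The first is the weak-type estimate for logarithmic derivatives of polynomials (Loomis, 1946; Nazarov, 1993). The second is the quantitative Logvinenko–Sereda theorem of Kovrijkine (2001), of which we prove a lattice version. The third is superoscillation: a band-limited function can take arbitrary values on a finite set, at an exponential cost in energy (Ferreira and Kempf, 2006).

To our knowledge, the following questions have not been treated:

- whether the max pooling output of one band-pass filter determines the response of that filter;
- which frequencies allow stable recovery;
- what the best Hölder exponent of the recovery is.

### 1.3 Paper Outline

We write $Q_L:=\{-L,\dots,L\}^2$. Let $\mathrm W\in \ell^2(\mathbb Z^2)$ be a *Gabor-like filter*. By this we mean that $\widehat{\mathrm W}$ is bounded and supported in a square $\theta+[-\kappa/2,\kappa/2]^2\subset[-\pi,\pi]^2$. Set $\overline{\mathrm W}[n]:=\mathrm W[-n]$. Given a stride $m\ge1$, a pooling half-size $q\ge1$ and a real image $\mathrm X\in\ell^2(\mathbb Z^2)$, the $\mathbb R$Max and $\mathbb C$Mod outputs are

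$$
U^{\max}\mathrm X[n]:=\max_{p\in Q_q}\operatorname{Re}(\mathrm X*\overline{\mathrm W})[m(2n+p)],
\qquad
U^{\rm mod}\mathrm X[n]:=\bigl|(\mathrm X*\overline{\mathrm W})[2mn]\bigr|.
$$

Section 2 restates the problem in terms of band-limited envelopes. Section 3 treats constant and nearly constant envelopes. Section 4 proves the recovery theorem, and Section 5 establishes its optimality. Section 6 returns to CNNs. The remaining proofs are in the appendix.

## 2 From Images to Envelopes

### 2.1 Notations

The complex conjugate of $z$ is $z^*$, and $\|\cdot\|$ is the norm of $\ell^2(\mathbb Z^2)$. For $0<\varepsilon\le\pi$, let $\mathcal V_\varepsilon$ be the space of complex functions in $L^2(\mathbb R^2)$ whose Fourier transform is supported in $[-\varepsilon/2,\varepsilon/2]^2$. These functions extend to entire functions. By the sampling theorem and Plancherel's formula, any $F\in\mathcal V_\varepsilon$ satisfies

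$$
\|F\|=\|F\|_{L^2},\qquad
\|\partial^\alpha F\|\le(\varepsilon/2)^{|\alpha|}\|F\|,\qquad
\|F(\cdot+v)-F\|\le\tfrac{\varepsilon}{2}\|v\|_1\|F\|. \tag{1}
$$

We call the sets $2n+Q_q$ *windows*. For $\omega\in[-\pi,\pi]^2$ and $A:\mathbb Z^2\to\mathbb C$, define

$$
MA[n]:=\max_{y\in2n+Q_q}\operatorname{Re}\bigl(A(y)e^{i\langle\omega,y\rangle}\bigr).
$$

When comparing two functions $A$ and $B$, we write

$$
D:=A-B,\qquad d(y):=\operatorname{Re}\bigl(D(y)e^{i\langle\omega,y\rangle}\bigr),\qquad \Delta:=MA-MB.
$$

If $y_A$ and $y_B$ attain the maxima defining $MA[n]$ and $MB[n]$, then

$$
d(y_B)\le\Delta[n]\le d(y_A). \tag{2}
$$

Each point belongs to at most $(q+1)^2$ windows, so $\|\Delta\|\le(q+1)\|D\|$.

### 2.2 The Recovery Problem

For $u\in\mathbb R^2$, the translation $\mathcal T_u$ multiplies $\widehat{\mathrm X}(\xi)$ by $e^{-i\langle u,\xi\rangle}$ on $[-\pi,\pi]^2$. The next lemma is the demodulation used by Leterme et al. (2022).

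**Lemma 1.** *Let $\varepsilon:=m\kappa\le\pi$ and $\omega\equiv m\theta \pmod{2\pi}$. There is a real-linear map $\mathrm X\mapsto A_{\mathrm X}\in\mathcal V_\varepsilon$ such that*

$$
U^{\max}\mathrm X=MA_{\mathrm X},\qquad
\|A_{\mathrm X}\|=\tfrac1m\|\mathrm X*\overline{\mathrm W}\|=2\|U^{\rm mod}\mathrm X\|,\qquad
A_{\mathcal T_u\mathrm X}=e^{-i\langle\theta,u\rangle}A_{\mathrm X}(\cdot-u/m).
$$

*Its range is dense if $\widehat{\mathrm W}\ne0$ almost everywhere on its square and this square is disjoint from its reflection through the origin.*

*Proof.* See Appendix A.1.

**Definition 1.** The map $M$ is *stably invertible* on $\mathcal V_\varepsilon$ if, for all bounded sequences $A_j,B_j\in\mathcal V_\varepsilon$, the convergence $\|MA_j-MB_j\|\to0$ implies $\|A_j-B_j\|\to0$. It is *invertible with loss* $\eta\in[0,1)$ if there is a constant $C$ such that

$$
\|A-B\|\le C\,\|MA-MB\|^{1-\eta}\bigl(\|A\|+\|B\|\bigr)^{\eta}
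\qquad\text{for all }A,B\in\mathcal V_\varepsilon. \tag{3}
$$

Loss $0$ means that $M$ is bi-Lipschitz. By Lemma 1, inequality (3) gives stable recovery of $\mathrm X*\overline{\mathrm W}$ from $U^{\max}\mathrm X$. When the range in Lemma 1 is dense, our negative results also transfer to real images, by continuity.

### 2.3 Intuition

Suppose that the envelope is close to a constant $a$ on some region. In each window, max pooling returns $|a|$ times a factor that depends on the local phase. The carrier changes this phase by a known amount from one window to the next. A few neighboring outputs should therefore reveal both the modulus and the phase of $a$.

A small bandwidth does not make this argument valid everywhere. A band-limited envelope can be arbitrary on a square of side $L$, if it is allowed to be larger by a factor $\varepsilon^{-O(L)}$ elsewhere. It can then hide a perturbation $D$ throughout that square. The perturbation is visible only through its tails, which can be as small as $e^{-c\varepsilon L}$. The ratio of these two exponential rates is of order $\varepsilon/\log(1/\varepsilon)$. We will show that, up to a constant factor in this ratio, nothing worse can happen.

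## 3 Max Pooling of Plane Waves

### 3.1 Separating Frequencies

For a constant envelope $a\in\mathbb C$, the output at $n$ is

$$
h_n(a):=\max_{s\in S_n}\operatorname{Re}(as),
\qquad S_n:=\{e^{i\langle\omega,y\rangle}:y\in2n+Q_q\}.
$$

**Definition 2.** The frequency $\omega$ is *separating* if $a\mapsto(h_n(a))_{n\in\mathbb Z^2}$ is injective on $\mathbb C$.

Let $N\in\mathbb N\cup\{\infty\}$ be the order of $\omega$ in $(\mathbb R/2\pi\mathbb Z)^2$. Let $\mathcal L_q$ be the set of frequencies for which $e^{i\omega_1}$ or $e^{i\omega_2}$ is a root of unity of order between $2$ and $2q+1$. This set is a finite union of horizontal and vertical lines.

**Theorem 1 (Separating frequencies).** *No frequency in $\mathcal L_q$ is separating. Every $\omega\notin\mathcal L_q$ with $N>1792\,q^2(2q+1)^2$ is separating. Hence the non-separating frequencies form the union of $\mathcal L_q$ and a finite set.*

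*Proof.* See Appendix A.2.

### 3.2 A Local Inequality

To pass to nearly constant envelopes, we must handle ties between maximizers. Let $I_n(a):=\{s\in S_n:\operatorname{Re}(as)=h_n(a)\}$.

**Lemma 2.** *Let $\omega$ be separating and $a,b\in\mathbb C\setminus\{0\}$. There is an $n$ such that $\operatorname{Re}(bs)$ has a constant nonzero sign for $s\in I_n(a)$.*

*Proof.* See Appendix A.3.

For an integer $R\ge1$, we say that $F$ is *$R$-flat at* $x\in\mathbb Z^2$ if

$$
|F(y)-F(x)|\le|F(x)|/R\qquad\text{for all }y\in x+Q_R.
$$

**Proposition 1.** *Let $\omega$ be separating. There is an integer $R=R(\omega,q)$ with the following property. If $A,B:\mathbb Z^2\to\mathbb C$, and if $D$ and at least one of $A,B$ are $R$-flat at $x$, then*

$$
|D(x)|\le R\max_{2n\in x+Q_R}|\Delta[n]|. \tag{4}
$$

*Proof.* See Appendix A.4.

There is no additive error in (4), so it remains useful when $D$ is much smaller than $A$.

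## 4 From Plane Waves to Band-Limited Envelopes

### 4.1 Polynomial Approximation

For $F\in\mathcal V_\varepsilon$, define

$$
F^\sharp(x):=\Bigl(\sum_{\alpha\in\mathbb N^2}\varepsilon^{-2|\alpha|}|\partial^\alpha F(x)|^2\Bigr)^{1/2},
$$

where the sum includes $\alpha=0$. By (1) and the triangle inequality,

$$
\|F^\sharp\|\le\tfrac43\|F\|,\qquad (A-B)^\sharp\le A^\sharp+B^\sharp. \tag{5}
$$

Let $P$ be the Taylor polynomial of $F(x+\cdot)$ of total degree $k\ge1$. On $Q_L$, the Taylor terms of degree $j$ sum to at most $F^\sharp(x)(2\varepsilon L)^j/j!$ in modulus. Since $j!\ge(j/e)^j$, summing over $j>k$ gives

$$
\max_{v\in Q_L}|F(x+v)-P(v)|\le(6\varepsilon L/k)^kF^\sharp(x)
\qquad\text{if }6\varepsilon L/k\le\tfrac12. \tag{6}
$$

**Lemma 3.** *Let $P$ be a complex polynomial in two variables, of degree at most $k$, with $k\ge1$.*

*(a) If $0<\gamma\le1$, $k\le\gamma L$, and $E\subset Q_L$ has at least $\gamma|Q_L|$ points, then $|P(0)|\le(11/\gamma)^{2k}\max_E|P|$.*

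*(b) For each $R\ge1$ there is a constant $C_R$ such that, if $L\ge R$, all but at most $C_RkL$ points $v\in Q_L$ satisfy*

$$
\max_{w\in Q_R}|P(v+w)-P(v)|\le|P(v)|/(4R).
$$

*Proof.* See Appendix A.5.

### 4.2 Flat Points and Sampling

The next proposition says that one value which is not too small forces flatness at most nearby points.

**Proposition 2.** *For each $R$, there are an integer $K\ge1$ and a number $\varepsilon_1>0$ with the following property. Let $\varepsilon\le\varepsilon_1$, $F\in\mathcal V_\varepsilon$, $x\in\mathbb Z^2$, $k\ge1$ and $L:=Kk$. If*

$$
|F(x)|>\varepsilon^{k/2}F^\sharp(x),
$$

*then $F$ is $R$-flat at all but at most $|Q_L|/64$ points of $x+Q_L$.*

*Proof.* See Appendix A.6.

We also need a lattice version of the theorem of Kovrijkine (2001).

**Lemma 4.** *There are absolute constants $\varepsilon_2,C_2>0$ with the following property. Let $E\subset\mathbb Z^2$ contain at least half of $x+Q_\ell$ for every $x\in\mathbb Z^2$ and every $\ell\ge L$. Then, for $\varepsilon\le\varepsilon_2$ and $F\in\mathcal V_\varepsilon$,*

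$$
\|F\|\le C_2e^{C_2\varepsilon L}\|F\|_{\ell^2(E)}.
$$

*Proof.* See Appendix A.7.

### 4.3 Recovery from $\mathbb R$Max Outputs

**Theorem 2 (Invertibility of $\mathbb R$Max).** *Let $\omega$ be separating. There are constants $\varepsilon_0,C,C_1>0$, depending only on $\omega$ and $q$, such that for all $\varepsilon\le\varepsilon_0$ and $A,B\in\mathcal V_\varepsilon$,*

$$
\|A-B\|\le C\,\|MA-MB\|^{1-\eta}\bigl(\|A\|+\|B\|\bigr)^\eta,
\qquad \eta:=\frac{C_1\varepsilon}{\log(1/\varepsilon)}\le\frac12.
$$

*In particular, if $m\theta\equiv\omega$ and $m\kappa\le\varepsilon_0$, then $U^{\max}\mathrm X$ determines $\mathrm X*\overline{\mathrm W}$.*

*Proof.* By positive homogeneity, we may assume $\|A\|+\|B\|=1$. Take $R$ from Proposition 1, then $K$ and $\varepsilon_1$ from Proposition 2. Assume $\varepsilon\le\min(\varepsilon_1,\varepsilon_2,1/2)$. Fix an integer $k\ge1$ and set $L:=Kk$. Define

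$$
T:=\bigl\{x\in\mathbb Z^2:|D(x)|\le2\varepsilon^{k/2}(A^\sharp(x)+B^\sharp(x))\bigr\},
\qquad
E:=T\cup\{x:\text{(4) holds at }x\}.
$$

By (4) and (5),

$$
\|D\|_{\ell^2(E)}\le R(2R+1)\|\Delta\|+\tfrac83\varepsilon^{k/2}. \tag{7}
$$

We now check that Lemma 4 applies to $E$. Let $x\notin E$. Since $x\notin T$, the hypothesis of Proposition 2 holds at $x$ for $D$. It also holds for one of $A,B$, because $\max(|A(x)|,|B(x)|)\ge|D(x)|/2$. Propositions 1 and 2 therefore give

$$
|(x+Q_L)\setminus E|\le|Q_L|/32\le(L+1)^2/8
\qquad\text{for every }x\notin E. \tag{8}
$$

For $\ell\ge L$, any translate of $Q_\ell$ is covered by at most $4|Q_\ell|/(L+1)^2$ lattice squares with $L+1$ points per side. If such a square contains a point $x\notin E$, then it lies in $x+Q_L$. By (8), at most $|Q_\ell|/2$ points of the translate lie outside $E$, as required.

Lemma 4 and (7) now give a constant $C_3=C_3(\omega,q)$ such that

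$$
\|D\|\le C_3e^{C_3\varepsilon k}\bigl(\|\Delta\|+\varepsilon^{k/2}\bigr)
\qquad\text{for every }k\ge1. \tag{9}
$$

Set $C_1:=2C_3$, and take $\varepsilon_0$ small enough that $\eta\le1/2$. If $\Delta=0$, then $k\to\infty$ in (9) gives $D=0$. If $\|\Delta\|\ge1$, the claim follows from $\|D\|\le1$. Otherwise, choose

$$
k:=\left\lceil\frac{2\log(1/\|\Delta\|)}{\log(1/\varepsilon)}\right\rceil.
$$

Then $\varepsilon^{k/2}\le\|\Delta\|$ and $e^{C_3\varepsilon k}\le e^{C_3}\|\Delta\|^{-\eta}$. Substituting into (9) completes the proof. ∎

## 5 Optimality

### 5.1 The Hölder Exponent

Let $r\in\mathbb N\cup\{\infty\}$ be the order of $4\omega$ in $(\mathbb R/2\pi\mathbb Z)^2$. With the convention $1/\infty=0$, consider the condition

$$
q\|\omega\|_1<\frac\pi2\Bigl(1-\frac1r\Bigr). \tag{10}
$$

**Lemma 5.** *Condition (10) holds if and only if, for every $\beta\in\mathbb R$, the wave $y\mapsto\cos(\beta+\langle\omega,y\rangle)$ has a constant nonzero sign on some window.*

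*Proof.* See Appendix A.8.

**Theorem 3 (Optimal exponent).** *Let $\omega\in[-\pi,\pi]^2$.*

*(a) If (10) holds, then $M$ is bi-Lipschitz on $\mathcal V_\varepsilon$ for all sufficiently small $\varepsilon$.*

*(b) If (10) fails, $0<\varepsilon\le1/2$, and $M$ is invertible with loss $\eta$ on $\mathcal V_\varepsilon$, then*

$$
\eta\ge\frac{c\,\varepsilon}{\log(1/\varepsilon)},
$$

*where $c>0$ is an absolute constant.*

*Proof.* See Appendix A.9.

Thus, at every separating frequency that violates (10), the supremum of the Hölder exponents of the inverse is

$$
1-\Theta\bigl(\varepsilon/\log(1/\varepsilon)\bigr)\qquad(\varepsilon\to0).
$$

### 5.2 The Conditions on Frequency and Bandwidth

**Proposition 3.** *The map $M$ is not stably invertible on $\mathcal V_\varepsilon$ in either of the following cases:*

*(a) $\omega$ is not separating, and $0<\varepsilon\le\pi$ is arbitrary;*

*(b) $\pi/\sqrt2<\varepsilon\le\pi$, and $\omega$ is arbitrary.*

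*Proof.* See Appendix A.10.

Part (a) shows that Theorem 2 covers every frequency at which stable recovery is possible. Part (b) shows that it cannot extend to the full range $m\kappa\le\pi$ allowed by Leterme et al. (2022).

## 6 Consequences for Convolutional Networks

Leterme et al. (2022, Theorem 3) bound the expected effect of a shift on $\mathbb R$Max from above. Since $\mathbb R$Max retains the phase, there is also a lower bound, valid for each image.

**Corollary 1 (Shift sensitivity of $\mathbb R$Max).** *Let $\omega\equiv m\theta$ be separating, let $m\kappa\le\varepsilon_0$, and let $\eta$ be as in Theorem 2. There is a constant $c=c(\omega,q)>0$ such that, for every image $\mathrm X$ and every $u\in\mathbb R^2$,*

$$
\|U^{\max}\mathcal T_u\mathrm X-U^{\max}\mathrm X\|
\ge c\Bigl(|e^{i\langle\theta,u\rangle}-1|-\tfrac\kappa2\|u\|_1\Bigr)_+^{1/(1-\eta)}\|U^{\rm mod}\mathrm X\|.
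$$

*Proof.* By Lemma 1 and (1), the two envelopes have the same norm, and

$$
\|A_{\mathcal T_u\mathrm X}-A_{\mathrm X}\|\ge\Bigl(|e^{i\langle\theta,u\rangle}-1|-\tfrac\kappa2\|u\|_1\Bigr)\|A_{\mathrm X}\|.
$$

The claim follows from Theorem 2. ∎

**Remark 1 (ReLU).** If $q\|\omega\|_1>\pi/2$, Theorem 2 also holds with $\max(M,0)$ in place of $M$. Indeed, a separating frequency has $\|\omega\|_\infty<\pi$. The phases in a window then move in steps smaller than $\pi$ and span more than $\pi$, so $h_n(a)>0$ for all $a\ne0$. The proof of Proposition 1 therefore applies unchanged. The proof of Theorem 2 uses only that proposition and positive homogeneity.

**Remark 2 ($3\times3$ pooling).** For $q=1$, the excluded lines are $\omega_j\in\{\pm2\pi/3,\pm\pi\}$. Up to a null set, (10) describes the diamond $\|\omega\|_1<\pi/2$, which covers one eighth of the frequency square. There, the phases of a window lie in an open half-circle, a situation that is pathological for the approximation of $\mathbb C$Mod. At almost every frequency in the other seven eighths, the narrow-band inverse is Hölder but not Lipschitz. The ideal case for that approximation, in which the phases form a regular polygon, is non-separating.

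## 7 Conclusion

Although $\mathbb R$Max and $\mathbb C$Mod can have close outputs, they retain different information. At almost every frequency, and for narrow bands, $\mathbb R$Max stably encodes the full complex response of the filter. We have characterized these frequencies and determined the order of the optimal loss in the Hölder exponent.

The threshold $\varepsilon_0$ depends on a compactness argument, and we give no numerical value for it. In particular, we do not claim that Theorem 2 applies at the bandwidths of trained filters. Finding the largest admissible bandwidth, and an efficient reconstruction algorithm, are open problems.

## A Appendix – Proofs

Throughout, we write $S:=S_0$, $H:=\{e^{i\langle\omega,y\rangle}:y\in\mathbb Z^2\}$ and $G:=\{z^2:z\in H\}$. The group $H$ has order $N$. The sets $S_n$ are the sets $\zeta S$ with $\zeta\in G$, and they cover $H$. The set $S$ is invariant under conjugation.

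### A.1 Proof of Lemma 1

Define

$$
A_{\mathrm X}(x):=\frac1{4\pi^2}\int_{[-\kappa/2,\kappa/2]^2}\widehat{\mathrm X}(\theta+\xi)\,\widehat{\mathrm W}(\theta+\xi)^*\,e^{im\langle\xi,x\rangle}\,d\xi.
$$

This function belongs to $\mathcal V_\varepsilon$. Since $\mathrm X$ is real, the conjugate of $\mathrm X*\overline{\mathrm W}$ has Fourier transform $\widehat{\mathrm X}\,\widehat{\mathrm W}^*$. Its value at $my$ is therefore $A_{\mathrm X}(y)e^{i\langle\omega,y\rangle}$. Hence $U^{\max}\mathrm X=MA_{\mathrm X}$ and $U^{\rm mod}\mathrm X[n]=|A_{\mathrm X}(2n)|$.

The norm identities follow from Plancherel's formula and the sampling theorem on $2\mathbb Z^2$. The translation formula follows from the definition. Under the last hypothesis, the restriction of $\widehat{\mathrm X}$ to the square is an arbitrary $L^2$ function, and multiplication by $\widehat{\mathrm W}^*$ has dense range. ∎

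### A.2 Proof of Theorem 1

If $\rho=e^{i\omega_j}$ has order between $2$ and $2q+1$, then $\rho S=S$. Thus $h_n(\rho a)=h_n(a)$ for all $n$, and $\omega$ is not separating.

Conversely, set $\nu:=(2q+1)^2\ge|S|$. Suppose that $N>1792q^2\nu$ and that $h_n(a)=h_n(b)$ for all $n$, with $a\ne b$. We show that $\omega\in\mathcal L_q$.

*Step 1: $b$ is a rotation of $a$.* Cover the unit circle by at most $2\nu$ arcs, on each of which both $\max_{s\in S}\operatorname{Re}(a\zeta s)$ and $\max_{s\in S}\operatorname{Re}(b\zeta s)$ have maximizers independent of $\zeta$. Since $|G|\ge N/2>4\nu$, one arc contains three points of $G$. These span $\mathbb C$ over $\mathbb R$, so $as=bs'$ for some $s,s'\in S$. Thus $a\ne0$ and $b=\rho a$ with $\rho\in H\setminus\{1\}$.

*Step 2: $\rho$ preserves a nonempty subset $S^+$ of $S$.* If $N=\infty$, then $G$ is dense, so $S$ and $\rho S$ have the same convex hull. Both sets lie on the circle, hence $\rho S=S$. In this case we set $S^+:=S$.

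If $N<\infty$, let $g:=e^{2\pi i/N}$ and

$$
S^+:=\{s\in S:sg,\dots,sg^7\notin S\}.
$$

This set is nonempty because $N>7\nu$. Using $j\mapsto g^j$, lift $S$ and $\rho S$ to periodic subsets $Z$ and $Z'$ of $\mathbb Z$. Equality of the outputs says that $\operatorname{dist}(\cdot,Z)=\operatorname{dist}(\cdot,Z')$ on a progression $t+2\mathbb Z$, for some $t\in\mathbb R$.

Let $u<v$ be consecutive points of $Z$ with $v-u\ge8$, and let $x\in[u,u+2)$ belong to the progression. The distances at $x$ and $x+2$ are $x-u$ and $x+2-u$. The first forces $Z'$ to contain $u$ or $2x-u$. The second excludes $2x-u$ unless it equals $u$. Hence $u\in Z'$.

For each $x'$ in the progression, $Z'$ misses the open interval with center $x'$ and radius $\operatorname{dist}(x',Z)$. The point $x+2$ excludes $(u,u+4)$, and the symmetric argument excludes $(v-4,v)$. A point within distance $1$ of $(u+v)/2$ excludes $(u+2,v-2)$. So $Z'$ misses $(u,v)$. This proves $S^+\subset\rho S^+$, and equality follows by cardinality.

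*Step 3: an extreme part of $S$ is invariant.* By Step 2, $\rho$ has finite order $l\le\nu$. Apply Dirichlet's simultaneous approximation theorem to $l\omega/2\pi$. It gives a positive multiple $k\le64q^2\nu$ of $l$ such that

$$
k\omega\equiv\delta\pmod{2\pi},\qquad\|\delta\|_\infty\le\pi/(4q).
$$

Since $k<N$, we have $\delta\ne0$. Define $\chi(s):=\operatorname{Arg}(s^k)\in(-\pi,\pi]$. For $p\in Q_q$,

$$
\chi(e^{i\langle\omega,p\rangle})=\langle\delta,p\rangle\in[-\pi/2,\pi/2].
$$

Let $S^{\max}$ be the set of maximizers of $\chi$ in $S$. If $N<\infty$, then $N>28k$, so

$$
\chi(sg^j)=\chi(s)+2\pi jk/N>\chi(s)\qquad(s\in S,\ 1\le j\le7).
$$

Thus $S^{\max}\subset S^+$, whether $N$ is finite or not. As $\chi(\rho s)=\chi(s)$, it follows that $\rho S^{\max}=S^{\max}$. In particular, $S^{\max}$ is not a single point.

One coordinate of $\delta$ must therefore vanish, say $\delta_1$. Then $S^{\max}$ is a rotation of $\{z^p:|p|\le q\}$, where $z=e^{i\omega_1}\ne1$. If $z$ had order greater than $2q+1$, exactly one $s\in S^{\max}$ would satisfy $sz\notin S^{\max}$. Multiplication by $\rho$ would fix this point, which is impossible. Hence $\omega\in\mathcal L_q$. ∎

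### A.3 Proof of Lemma 2

Assume $|a|=1$, and set $b':=b/a$ and $J_n:=aI_n(a)$. The set $J_n$ consists of the points of $aS_n$ closest to $1$. It is either a single point or a conjugate pair. We seek an $n$ for which $\operatorname{Re}(b'z)$ has a constant nonzero sign on $J_n$.

Let $\Sigma$ be the union of those $J_n$ that are single points. If $\Sigma$ spans $\mathbb C$ over $\mathbb R$, we are done. This is the case when $N=\infty$, because $\Sigma$ then contains every point of the dense set $aG$ that is close enough to $1$.

Assume now that $N<\infty$ and that $\Sigma$ lies in a line through the origin. Separation implies $N\ge3$. There are finitely many sets $S_n$, so for all small $w\in\mathbb C$ and all $n$,

$$
h_n(a(1+w))=\max_{z\in J_n}\operatorname{Re}((1+w)z). \tag{11}
$$

If no $J_n$ were a pair, these outputs would depend on only one real linear function of $w$. If $\Sigma$ were contained in $\mathbb R$, they would agree at $w$ and $w^*$. Both possibilities contradict separation. So $\Sigma$ contains a nonreal point and some $J_n$ is a pair. Multiplying the two points of that pair gives $a^2\in H$.

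*Case 1: $a^2\in G$.* Conjugation permutes the sets $aS_n$, so it preserves $\Sigma$. Hence $\Sigma=\{i,-i\}$, and we are done unless $b'$ is real. If $b'$ is real, choose $n$ such that $aS_n$ contains a point of $aH$ with positive real part. Such a point exists because $N\ge3$. All points of $J_n$ then have positive real part, as required.

*Case 2: $a^2\notin G$.* We show that this case cannot occur. Here $N\ge4$ is even, $G$ has index $2$ in $H$, and $aH=\{e^{i\pi j/N}:j\text{ odd}\}$. The two points $e^{\pm i\pi/N}$ are linearly independent over $\mathbb R$. Label them $z_0,z_1$ so that $z_0\notin\Sigma$.

Every set $aS_n$ containing $z_0$ must also contain $z_1$. Let $g:=z_1/z_0$, which generates $H$, and let $\Gamma$ be the coset $a^{-1}z_0G$. Then

$$
s\in S\cap\Gamma\implies sg\in S. \tag{12}
$$

Both $S$ and $\Gamma$ are invariant under inversion, so $sg^{-1}\in S$ as well.

Suppose that $J_n=\{e^{\pm i\pi j/N}\}$, with $j$ odd and $3\le j<N$. The two corresponding elements of $S$ differ by an odd power of $g$, so one of them lies in $\Gamma$. Both of its neighbors in $H$ belong to $S$. One of these gives a point of $aS_n$ closer to $1$, a contradiction. Thus every pair $J_n$ equals $\{z_0,z_1\}$.

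If $z_1\notin\Sigma$, the argument for (12) applies to the other coset too. Then $gS=S$, which contradicts separation. If $z_1\in\Sigma$, every $J_n$ is one of $\{z_1\}$, $\{-z_1\}$ and $\{z_0,z_1\}$. On the open half-plane $\operatorname{Re}(wz_1)>\operatorname{Re}(wz_0)$, the outputs (11) then depend only on $\operatorname{Re}(wz_1)$. This again contradicts separation. ∎

### A.4 Proof of Proposition 1

Suppose that there is a counterexample $(A_R,B_R,x_R)$ for every $R$. By symmetry, we may assume that $A_R$ is flat. Replacing $A$ by $e^{2i\langle\omega,n_0\rangle}A(\cdot+2n_0)$ translates $MA$ by $n_0$ and preserves flatness. We may therefore assume $x_R\in\{0,1\}^2$.

Since (4) fails, $D_R(x_R)\ne0$. Normalize so that $|A_R(x_R)|+|D_R(x_R)|=1$. By flatness, along a subsequence we have pointwise convergence to constants:

$$
A_R\to a,\qquad D_R\to b_0,\qquad D_R/|D_R(x_R)|\to b,
$$

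where $|a|+|b_0|=1$ and $|b|=1$. The failure of (4) also gives

$$
\Delta_R[n]/|D_R(x_R)|\to0\qquad\text{for every }n. \tag{13}
$$

If $b_0\ne0$, then (13) implies $h_n(a)=h_n(a-b_0)$ for all $n$, contradicting separation.

If $b_0=0$, then $a\ne0$, and both $A_R$ and $B_R$ tend to $a$. Choose $n$ by Lemma 2. For large $R$, every maximizer $y$ for $A_R$ or $B_R$ in this window satisfies $e^{i\langle\omega,y\rangle}\in I_n(a)$. After division by $|D_R(x_R)|$, the two bounds in (2) have the same sign and stay away from zero. This contradicts (13). ∎

### A.5 Proof of Lemma 3

(a) Let $h:=\lfloor\gamma L/k\rfloor\ge\gamma L/(2k)$. Any set of more than $\gamma L$ integers in $[-L,L]$ contains points $t_0<\dots<t_k$ whose consecutive gaps are at least $h$. For a polynomial $f$ of degree at most $k$, Lagrange interpolation gives

$$
|f(0)|\le\max_j|f(t_j)|\sum_{j=0}^k\frac{L^k}{h^kj!(k-j)!}
=\frac{(2L/h)^k}{k!}\max_j|f(t_j)|
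\le\Bigl(\frac{11}\gamma\Bigr)^k\max_j|f(t_j)|.
$$

At least $\gamma(2L+1)/2$ rows of $Q_L$ each contain at least $\gamma(2L+1)/2$ points of $E$. Apply the estimate along each such row, and then along the column through the origin.

(b) We use the following form of Loomis's lemma (Nazarov, 1993, §1; see also Borwein and Erdélyi, 1995, §7.2). There is an absolute constant $C_0$ such that every complex polynomial $f$ of degree at most $k$ satisfies

$$
\operatorname{Leb}\{t\in\mathbb R:|f'(t)|>\delta|f(t)|\}\le C_0k/\delta\qquad(\delta>0). \tag{14}
$$

Choose $\delta$ so that $e^{2R\delta}-1=1/(4R)$. Let $f$ be the restriction of $P$ to a horizontal or vertical lattice line. Call a unit edge of this line *rough* if it meets the set in (14). That set is defined by a polynomial inequality of degree at most $2k$, and is a union of at most $2k$ intervals. So the line has at most $(C_0/\delta+4)k$ rough edges.

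At most $10L$ lattice lines meet $Q_{2L}$, and each edge lies in at most $(2R+1)^2$ squares $v+[-R,R]^2$. Hence, for all but $C_RkL$ points $v\in Q_L$, this square contains no rough edge.

For such a point $v$ and any $w\in Q_R$, join $v$ to $v+w$ within the square by a lattice path of length at most $2R$. Along this path, the derivative of $P$ has modulus at most $\delta|P|$. Grönwall's inequality gives $|P(v+w)-P(v)|\le(e^{2R\delta}-1)|P(v)|$. ∎

### A.6 Proof of Proposition 2

Set $\gamma:=1/128$ and $\Lambda:=(11/\gamma)^2$. Choose an integer $K\ge\max(R,128,128C_R)$, and choose $\varepsilon_1$ so that $12K\Lambda\sqrt{\varepsilon_1}\le1/(8R)$.

Let $P$ be the Taylor polynomial of $F(x+\cdot)$ of degree $k$. Then $P(0)=F(x)\ne0$. By Lemma 3(a), fewer than $\gamma|Q_L|$ points $v\in Q_L$ satisfy $|P(v)|<\Lambda^{-k}|P(0)|$. At most $C_RkL\le\gamma|Q_L|$ points are exceptional in Lemma 3(b).

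Let $v\in Q_L$ lie outside both sets. By (6) and the hypothesis, the Taylor error on $Q_{2L}$ is at most

$$
(12K\varepsilon)^kF^\sharp(x)\le(12K\sqrt\varepsilon)^k|P(0)|\le(12K\Lambda\sqrt\varepsilon)^k|P(v)|\le\frac{|P(v)|}{8R}.
$$

Thus $|F(x+v)|\ge|P(v)|/2$, and for every $w\in Q_R$,

$$
|F(x+v+w)-F(x+v)|\le\frac{|P(v)|}{2R}\le\frac{|F(x+v)|}{R}.\qquad∎
$$

### A.7 Proof of Lemma 4

Set $\Lambda:=44^2$, $\varepsilon_2:=1/(100\Lambda)$ and

$$
\ell:=\max(L,\lceil1/\varepsilon\rceil),\qquad j:=\lceil24\Lambda\varepsilon\ell\rceil.
$$

Then $j\le25\Lambda\varepsilon\ell\le\ell/4$ and $6\varepsilon\ell/j\le1/(4\Lambda)$. Define

$$
\mu(x)^2:=\frac1{|Q_\ell|}\sum_{y\in E\cap(x+Q_\ell)}|F(y)|^2,
$$

so that $\|\mu\|=\|F\|_{\ell^2(E)}$.

At most $|Q_\ell|/4$ points of $E\cap(x+Q_\ell)$ satisfy $|F|>2\mu(x)$. Hence $|F|\le2\mu(x)$ on at least a quarter of $x+Q_\ell$. Apply Lemma 3(a), with $\gamma=1/4$, to the Taylor polynomial of degree $j$ at $x$. Together with (6), this gives

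$$
|F(x)|\le\Lambda^j\bigl(2\mu(x)+(4\Lambda)^{-j}F^\sharp(x)\bigr)\le2\Lambda^j\mu(x)+\tfrac14F^\sharp(x).
$$

Taking norms and using (5), we obtain $\|F\|\le3\Lambda^j\|F\|_{\ell^2(E)}$. The result follows because $j\le25\Lambda(\varepsilon L+2)$. ∎

### A.8 Proof of Lemma 5

The phases at adjacent points of a window differ by at most $\pi$. Points in distinct components of $\{\cos>0\}$ are more than $\pi$ apart, and the same holds for $\{\cos<0\}$. The wave therefore has a constant nonzero sign on a window exactly when all its phases lie in one such component.

The extreme phases on window $n$ are $\beta+2\langle\omega,n\rangle\pm q\|\omega\|_1$. The condition on this window is thus

$$
\operatorname{dist}\bigl(\beta+2\langle\omega,n\rangle,\pi\mathbb Z\bigr)<\pi/2-q\|\omega\|_1.
$$

Modulo $\pi$, the numbers $2\langle\omega,n\rangle$ form a cyclic group of order $r$, or a dense subgroup if $r=\infty$. The maximum over $\beta$ of the infimum over $n$ of the left side is therefore $\pi/(2r)$. This gives (10). ∎

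### A.9 Proof of Theorem 3

(a) By Lemma 5, for each $b$ on the unit circle, $\operatorname{Re}(be^{i\langle\omega,y\rangle})$ has a constant nonzero sign on some window. By compactness, finitely many windows suffice, with a uniform lower bound $c_0>0$ on the modulus. Choose $R$ so that these windows lie in $Q_{R-1}$.

Given $x\in\mathbb Z^2$, choose $n_0$ with $\|x-2n_0\|_\infty\le1$, and apply this fact to $D(x)e^{2i\langle\omega,n_0\rangle}$. If $D(x)\ne0$, we obtain a window inside $x+Q_R$ on which $\operatorname{Re}(D(x)e^{i\langle\omega,y\rangle})$ has constant sign and modulus at least $c_0|D(x)|$. By (2), for every $x$,

$$
c_0|D(x)|\le\max_{2n\in x+Q_R}|\Delta[n]|+\max_{v\in Q_R}|D(x+v)-D(x)|.
$$

Taking norms and using (1) gives

$$
c_0\|D\|\le(2R+1)\bigl(\|\Delta\|+\varepsilon R\|D\|\bigr).
$$

For small $\varepsilon$, the last term is absorbed by the left side.

(b) By Lemma 5, there is a $\beta$ such that $\cos(\beta+\langle\omega,y\rangle)$ takes a nonnegative value and a nonpositive value on every window. We construct a localized perturbation, and then an envelope that hides it. Write $\operatorname{sinc}t:=\sin t/t$.

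*The perturbation.* For an integer $j\ge1$, set

$$
L:=\lceil8j/\varepsilon\rceil,\qquad
\varphi(t):=\operatorname{sinc}^{2j}\Bigl(\frac{\varepsilon t}{4j}\Bigr),\qquad
D(x):=e^{i\beta}\varphi(x_1)\varphi(x_2).
$$

Then $D\in\mathcal V_\varepsilon$, $0\le\varphi\le1$, and $\varphi(t)\le4^{-j}L/|t|$ for $|t|>L$. Summing over integers gives $\sum_{|t|>L}\varphi(t)^2\le2L\,16^{-j}$ and $\sum_t\varphi(t)^2\le4L$. Consequently,

$$
1\le\|D\|\le4L,\qquad\|D\|_{\ell^2(\mathbb Z^2\setminus Q_L)}\le4L\,4^{-j}. \tag{15}
$$

Since $\varphi\ge0$, the sequence $d(y)=\operatorname{Re}(D(y)e^{i\langle\omega,y\rangle})$ takes a nonnegative value and a nonpositive value on every window.

*Band-limited interpolation.* Let $L':=L+2q$ and $J:=2L'+1$. For each integer $p$ with $|p|\le L'$, define

$$
f_p(t):=\operatorname{sinc}^J\Bigl(\frac{\varepsilon(t-p)}{2J}\Bigr)\prod_{|p'|\le L',\ p'\ne p}\frac{t-p'}{p-p'}.
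$$

This function has exponential type at most $\varepsilon/2$. It equals $1$ at $p$ and vanishes at the other integers of $[-L',L']$. The product of the denominators has modulus at least $(J-1)!/2^{J-1}\ge(J/2e)^{J-1}$. With $u:=t-p$, each numerator has modulus at most $|u|+J$, and

$$
(|u|+J)\,\bigl|\operatorname{sinc}(\varepsilon u/2J)\bigr|\le3J/\varepsilon.
$$

Hence $|f_p(t)|\le(6e/\varepsilon)^{J-1}|\operatorname{sinc}(\varepsilon u/2J)|$, which yields

$$
\|f_p\|_{L^2(\mathbb R)}\le(6e/\varepsilon)^{J-1}\sqrt{2\pi J/\varepsilon}. \tag{16}
$$

By the Paley–Wiener theorem, $f_p$ has spectrum in $[-\varepsilon/2,\varepsilon/2]$.

*Hiding the perturbation.* Define two elements of $\mathcal V_\varepsilon$ by

$$
B(x):=-\sum_{y\in Q_{L'}}\max(d(y),0)\,e^{-i\langle\omega,y\rangle}f_{y_1}(x_1)f_{y_2}(x_2),
\qquad A:=B+D.
$$

On $Q_{L'}$, the real sequences being pooled are $-\max(d,0)$ for $B$ and $\min(d,0)$ for $A$. Both have maximum $0$ on every window contained in $Q_{L'}$. All other windows are disjoint from $Q_L$. By (2) and (15),

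$$
\|MA-MB\|\le4(q+1)L\,4^{-j}.
$$

Keep $\varepsilon$ and $q$ fixed, and let $j\to\infty$. Since $J=16j/\varepsilon+O(1)$ and $|d|\le1$, the bounds (15) and (16) give

$$
\log(\|A\|+\|B\|)\le\frac{32j}{\varepsilon}\log\frac{6e}\varepsilon+O(\log j).
$$

Insert these estimates into (3), take logarithms and divide by $j$. In the limit,

$$
(1-\eta)\log4\le\frac{32\eta}{\varepsilon}\log\frac{6e}{\varepsilon}.
$$

For $\varepsilon\le1/2$, this implies the stated bound. ∎

### A.10 Proof of Proposition 3

(a) Choose $a\ne b$ with $h_n(a)=h_n(b)$ for all $n$. Let $\varphi\in\mathcal V_\varepsilon$ be nonnegative with norm $1$. For $0<t\le1$, the function $\varphi_t(x):=t\varphi(tx)$ has norm $1$ and belongs to $\mathcal V_{t\varepsilon}$. Moreover,

$$
\bigl|M(a\varphi_t)[n]-\varphi_t(2n)h_n(a)\bigr|\le|a|\max_{p\in Q_q}|\varphi_t(2n+p)-\varphi_t(2n)|.
$$

By (1), the right side has $\ell^2$ norm $O(t)$. The same holds for $b$. Thus $\|M(a\varphi_t)-M(b\varphi_t)\|\to0$ as $t\to0$, whereas $\|a\varphi_t-b\varphi_t\|=|a-b|$.

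(b) Choose $\varepsilon'\in(\pi/\sqrt2,\varepsilon)$ and $1<\lambda<\sqrt2\,\varepsilon'/\pi$. There is a Schwartz function $\varphi\in\mathcal V_\varepsilon$ whose translates along $(2\pi/\varepsilon')\mathbb Z^2$ are orthonormal. It is obtained by taking a smooth $\widehat\varphi$ such that the $\varepsilon'\mathbb Z^2$-periodization of $|\widehat\varphi|^2$ is a suitable constant.

Let $V_L$ be the complex span of the translates centered in $[-L,L]^2$. Its real dimension is $(2\varepsilon'^2/\pi^2+o(1))L^2$. The number of indices $n$ with $\|2n\|_\infty\le\lambda L$ is $(\lambda^2+o(1))L^2$, which is smaller for large $L$. By the Borsuk–Ulam theorem, some unit vector $A_L\in V_L$ satisfies $MA_L[n]=M(-A_L)[n]$ at all these indices.

The remaining windows lie in $\{\|y\|_\infty>\lambda L-q\}$. By the Cauchy–Schwarz inequality and the rapid decay of $\varphi$, the $\ell^2$ norm of $A_L$ on this set tends to zero. Hence (2) gives $\|MA_L-M(-A_L)\|\to0$, although $\|A_L-(-A_L)\|=2$. ∎
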